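# Exact rates for underfitting in spline-based flexible sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Flexible sufficient dimension reduction replaces a $p$-dimensional predictor by $d$ linear combinations of its transformed coordinates. The Generalized Kernel Dimension Reduction (GKDR) method fits the transformations by splines. Its consistency theorem assumes that only nearly correct reductions come close to minimizing the population objective. We determine how close a reduction of too small a dimension can come. Suppose that the predictor has a density bounded above and below on a cube, that the conditional kernel mean of the response is analytic near the cube, and that each spline has $q$ knot intervals of comparable length. Let $d_*$ be the least dimension of an exact reduction with $C^1$ transformations on some open box. For every such model and every $1\le d<d_*$, the smallest excess of the objective has exact order $q^{-1}$ if $d=1$, $q^{-2}\log q$ if $d=2$, and $q^{-2}$ if $d\ge3$. For $d\ge d_*$ it is $O(q^{-3})$. The lower bounds allow arbitrary measurable links and arbitrary spline coefficients. For these predictor distributions, the separation assumption of GKDR fails whenever the target dimension lies strictly between $0$ and $p$. Nevertheless, a threshold between $q^{-3}$ and $q^{-2}$ selects $d_*\ge1$ consistently for every sufficiently large fixed $q$.

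**MSC2020 subject classifications:** Primary 62B05; secondary 62G08, 41A15, 41A25.

**Keywords and phrases:** Flexible dimension reduction, conditional covariance operator, spline approximation, lower bound, structural dimension.

## 1. Introduction

Sufficient dimension reduction seeks a few linear combinations of a predictor $X=(X_1,\ldots,X_p)^T$ that carry all of its information about a response $Y$ [9]. Fewer combinations may be needed if the coordinates are transformed first [15, 16]. The *flexible* model of Wang and Zhu [16] is

$$Y\perp\!\!\!\perp X\mid B^T\phi(X),\qquad \phi(X)=(\phi_1(X_1),\ldots,\phi_p(X_p))^T,\tag{1}$$

with $B\in\mathbb R^{p\times d}$. Guo, Hou and Zhu [5] studied (1) through the σ-field generated by $B^T\phi(X)$. Their GKDR method represents each $\phi_i$ by a spline and minimizes the trace of a conditional covariance operator, extending the method of Fukumizu, Bach and Jordan [4].

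The consistency theorem for the first stage of GKDR [5, Theorem 5] fixes a large number $q$ of knot intervals and lets the sample size grow. It takes the target dimension $d_0$ as known. It also assumes that a pair $(B,\phi)$ whose objective is nearly minimal must be near the target [5, Assumption 6]. A justified method for choosing the dimension is left there as an open problem. Both the assumption and the problem depend on how much information a wrong reduction must lose.

Consider $Y=(X_1+X_2)(X_3+X_4)+e$, with $X$ uniform on $[0,1]^4$ and independent normal noise $e$. Two sums are sufficient, and no single sum of smooth transformations is. One might expect the best single sum to lose a fixed amount of information. We show that its loss is of exact order $1/q$. The transformations that achieve this order do not depend on the regression at all.

Our main result gives the answer for every analytic model whose predictor density is bounded above and below on a cube, when the knots have comparable spacings. Let $\Delta_{d,q}$ be the smallest excess of the population objective in dimension $d$. Let $d_*$ be the least dimension of an exact reduction with $C^1$ transformations on some open box. Then

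$$\Delta_{d,q}\asymp\begin{cases}q^{-1},&d=1<d_*,\\ q^{-2}\log q,&d=2<d_*,\\ q^{-2},&3\le d<d_*,\end{cases}\qquad\quad \Delta_{d,q}=O(q^{-3})\quad\text{for }d\ge d_*.$$

The model enters these orders only through $d_*$. No such model has a rate strictly between $q^{-2}$ and $q^{-3}$.

That a sum of univariate functions can encode several variables is an old observation, going back to Kolmogorov [7] and Sprecher [13]. Schmidt-Hieber [11] gives exact representations with one sum of discontinuous functions, together with $L^s$ approximations by networks. Igelnik and Parikh [6] and Song et al. [12] construct smooth approximate versions with a growing number of sums. These approximations use transitions much shorter than the intervals between them, and the error estimates are upper bounds. In the opposite direction, Buck [2] showed that continuous functions of one sum of continuous functions are nowhere dense in the uniform norm, and every continuous map from a cube to a space of lower dimension has a large fiber [8]. Such obstructions may be confined to sets of small probability, so they do not bound a mean square loss. To our knowledge, matching bounds for a fixed number of spline sums with an unrestricted link have not been obtained before, even for $d=1$.

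Our construction borrows staircases on separated scales from [7, 11, 13]. It also uses a principle from analog compression: one more linear measurement than the number of continuously varying coordinates suffices for recovery [1, 17]. The lower bound is the main new argument. It couples points with equal values of $B^T\phi$ at every spatial scale, and shows that an improvement at any small scale forces a differential identity for the regression.

Section 2 states the rates. Section 3 derives their consequences for GKDR and for choosing the dimension. Section 4 gives examples, and Section 5 discusses the scope of the results. The proofs are in Appendix A.

## 2. The excess of an underfitted reduction

### 2.1. Setting

**Assumption 1.** *$X$ takes values in $[0,1]^p$ and has a density bounded above and away from zero there.*

**Assumption 2.** *The degree $r\ge1$ and the constant $K\ge1$ are fixed. The knots $0=t_{i,0}<\cdots<t_{i,q}=1$ are deterministic, with spacings between $1/(Kq)$ and $K/q$. The linear space $S_{i,q}$ consists of continuous functions that are polynomials of degree at most $r$ between consecutive knots. It contains every such function that is of class $C^{r-1}$ and constant on the first and last knot intervals.*

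The natural cubic splines of [5] satisfy Assumption 2, with knots either equally spaced or at population quantiles.

**Assumption 3.** *The response kernel $k_{\mathcal Y}$ is bounded and measurable, with a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. The kernel applied to $B^T\phi(X)$ is Gaussian with a fixed bandwidth.*

Write $S=B^T\phi(X)$ and $m(x)=E[k_{\mathcal Y}(\cdot,Y)\mid X=x]\in\mathcal H$. The Gaussian RKHS is dense in $L^2$ of every probability measure [14, Theorem 4.63]. Hence the conditional covariance operator has quadratic form $f\mapsto E\operatorname{Var}[f(Y)\mid S]$ on $\mathcal H$ [4]. Its trace, which is the population GKDR objective, equals

$$E\|k_{\mathcal Y}(\cdot,Y)-E[k_{\mathcal Y}(\cdot,Y)\mid S]\|^2=T_*+\Delta(B,\phi).$$

Here $T_*=E\|k_{\mathcal Y}(\cdot,Y)-m(X)\|^2$ is the value without reduction, and

$$\Delta(B,\phi)=\inf_{g\ \mathrm{Borel}}E\|m(X)-g(B^T\phi(X))\|^2\tag{2}$$

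is the *excess*. Define

$$\Delta_{d,q}=\inf\{\Delta(B,\phi):B\in\mathbb R^{p\times d},\ \phi_i\in S_{i,q}\},\qquad 1\le d\le p.$$

A pair is *normalized* if $B^TB=I_d$ and every $\phi_i(X_i)$ has mean zero and variance one. Restricting to normalized pairs does not change $\Delta_{d,q}$. Indeed, scale factors can be moved into the rows of $B$, a constant $\phi_i$ is equivalent to a zero row, and enlarging $\operatorname{span}(B)$ cannot increase (2).

**Assumption 4.** *$m$ extends to a real analytic $\mathcal H$-valued map on a neighborhood of $[0,1]^p$.*

The *local dimension* $d_*$ is the least $d\in\{0,\ldots,p\}$ such that $m=g(B^T\phi)$ on some nonempty open box in the cube, with $B\in\mathbb R^{p\times d}$, continuously differentiable $\phi_i$, and some function $g$. This definition does not use a minimal σ-field.

### 2.2. A reduction that serves every regression

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $1\le d\le p$, and let every $d$ rows of $B\in\mathbb R^{p\times d}$ be linearly independent. For each $q$ there are nondecreasing $\phi_i\in S_{i,q}$ and a Borel map $G:\mathbb R^d\to[0,1]^p$ such that*

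$$\Pr\{\|X-G(B^T\phi(X))\|_\infty>t\}\le C\min\{1,(qt)^{-d}\}\quad\text{for all }t>0.\tag{3}$$

*The constant $C$ depends only on $p$, $r$, $K$ and the upper bound on the density.*

Each $\phi_i$ is a sum of staircases, one for each dyadic scale. At scale $t$, a coordinate lands on a rising part with probability of order $1/(qt)$. Decoding at that scale succeeds unless $d$ coordinates land on rising parts together.

### 2.3. The lower bound

Splines chosen for a particular regression cannot improve the order in (3), unless that regression has a local reduction of dimension $d$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $1\le d<d_*$. There are $c>0$ and $q_0$ such that, for all $q\ge q_0$, $B\in\mathbb R^{p\times d}$, $\phi_i\in S_{i,q}$ and Borel $g:\mathbb R^d\to\mathcal H$,*

$$\Pr\{\|m(X)-g(B^T\phi(X))\|>t\}\ge c\min\{1,(qt)^{-d}\}\quad\text{for }0<t\le c.\tag{4}$$

The splines need not be monotone, and their coefficients are unrestricted. The bound does not come from comparing the dimension of the image of $m$ with $d$. In a scalar regression with independent additive noise, that image lies on a curve, while $d_*$ can be arbitrarily large.

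### 2.4. Exact orders

Put $\rho_1(q)=q^{-1}$, $\rho_2(q)=q^{-2}\log q$, and $\rho_d(q)=q^{-2}$ for $d\ge3$.

**Theorem 3.** *Under Assumptions 1–4, there are positive constants $c$, $C$ and $q_0$, depending on the model, such that for $q\ge q_0$ and $1\le d\le p$:*

*(i) if $d<d_*$, then $c\rho_d(q)\le\Delta_{d,q}\le C\rho_d(q)$;*

*(ii) if $d\ge d_*$, then $\Delta_{d,q}\le Cq^{-3}$.*

Part (i) follows by integrating (3) and (4). For $d=1$ the bound comes from rare errors of constant size. For $d\ge3$ it comes from typical errors of size $1/q$. For $d=2$ every dyadic scale between these two contributes equally, which produces the logarithm.

Part (ii) needs more than spline approximation. The definition of $d_*$ provides a representation on one box only, and its transformations may become infinite elsewhere in the cube.

Moving the knots improves the first two rates, but not the third.

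**Proposition 4.** *Suppose Assumptions 1, 3 and 4 hold and $1\le d<d_*$. The infimum of $\Delta(B,\phi)$ over $B\in\mathbb R^{p\times d}$ and $C^{r-1}$ splines of degree $r$ with $q$ freely chosen knot intervals has exact order $q^{-2}$. The same is true for possibly discontinuous piecewise polynomials of degree at most $r$ with $q$ pieces.*

## 3. Consequences for GKDR

### 3.1. Population level

Assumption 6 of [5] requires, in particular, that normalized pairs of dimension $d_0$ with excess tending to zero have column spaces tending to one fixed subspace.

**Proposition 5.** *Suppose Assumptions 1–3 hold and $1\le d<p$. For every set $P$ of $d$ coordinates there are normalized pairs $(B_q,\phi_q)$, with transformations in $S_{i,q}$, such that*

$$\Delta(B_q,\phi_q)\to0\quad\text{and}\quad\operatorname{span}(B_q)\to\operatorname{span}\{\boldsymbol e_i:i\in P\}\qquad(q\to\infty),$$

*where $\boldsymbol e_i$ are the coordinate vectors.*

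There are at least two choices of $P$. Thus Assumption 6 of [5] fails for every model satisfying Assumptions 1 and 3 with $1\le d_0<p$. No smoothness of the regression is needed for this conclusion.

### 3.2. Sample level and determination of the dimension

Although the excess tends to zero in every dimension, its order identifies $d_*$. For an i.i.d. sample of size $n$, let

$$\widehat T_{n,d}=\inf_{B,\phi}\operatorname{Tr}\big[\widehat\Sigma_{YY}-\widehat\Sigma_{YS}(\widehat\Sigma_{SS}+\zeta_nI)^{-1}\widehat\Sigma_{SY}\big].$$

The operators are the empirical covariance operators of the kernel features of $Y$ and $S=B^T\phi(X)$. The infimum is over $B^TB=I_d$ and $\phi_i\in S_{i,q}$ with sample mean zero and sample variance one. This is the optimal value of the first stage of GKDR. Given $\tau_q>0$, set

$$\widehat d=\min\{d\ge1:\widehat T_{n,d}-\widehat T_{n,p}\le\tau_q\}.$$

**Theorem 6.** *Suppose Assumptions 2 and 3 hold, $\zeta_n\to0$, and $n^{1/2}\zeta_n\to\infty$.*

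*(i) Let $q^3\tau_q\to\infty$ and $q^2\tau_q\to0$. For every model satisfying Assumptions 1 and 4 with $d_*\ge1$, there is $q_1$ such that $\lim_{n\to\infty}\Pr(\widehat d=d_*)=1$ for each fixed $q\ge q_1$.*

*(ii) Let $p\ge4$, let $k_{\mathcal Y}$ be a Gaussian kernel on $\mathbb R$, and let $\limsup_q q^2\tau_q>0$. Then some model satisfying Assumptions 1 and 4 has $\lim_{n\to\infty}\Pr(\widehat d<d_*)=1$ for infinitely many $q$.*

For example, $\tau_q=q^{-5/2}$ satisfies (i). The order of limits is the one used in [5, Theorem 5].

## 4. Examples

Let $Y=\mu(X)+e$, where $\mu$ is analytic near the cube and $e$ is independent normal noise. Take $k_{\mathcal Y}$ Gaussian. Then $m=M\circ\mu$, where $M(t)=Ek_{\mathcal Y}(\cdot,t+e)$ is analytic and injective. So Assumption 4 holds, and $d_*$ can be computed from $\mu$ by Lemma 2 in Appendix A.2.

- **Products of sums.** Let $p=2k$ and $\mu(x)=\prod_{l=1}^k(x_{2l-1}+x_{2l})$, so that $d_*\le k$. After division by $\mu$, identity (6) of Lemma 2 reads
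$$\sum_{l=1}^k\frac{\lambda_{2l-1}\alpha_{2l-1}(x_{2l-1})+\lambda_{2l}\alpha_{2l}(x_{2l})}{x_{2l-1}+x_{2l}}=0.$$
Each summand must be constant. Hence $\lambda_{2l}=0$ forces $\lambda_{2l-1}=0$, and $\dim\ker B^T\le k$. Therefore $d_*=k$. For $k\ge4$, all three rates occur in this one model.

- **Model 5 of [5].** The predictor is uniform on a cube, and $\mu=\mu_1\mu_2$, where $\mu_1$ is additive in $x_1,\ldots,x_5$ and $\mu_2$ is additive in $x_6,\ldots,x_{10}$. If $d_*\le1$, relation (5) would make $\partial_4\mu/\partial_9\mu$ a function of $(x_4,x_9)$ on a product set of positive measure. This ratio is $\mu_2/(3x_9^2\mu_1)$, which varies with $x_1$. Thus $d_*=2$ and $\Delta_{1,q}\asymp q^{-1}$.

- **The mean function of Model 3 of [5].** Let $\mu(x)=\sin(3x_1)(x_2+0.5)^2$, now with a predictor uniform on $[-1,1]^p$. It is assigned dimension two in [5]. Taking logarithms on a box where both factors are positive gives $d_*=1$. Hence $\Delta_{1,q}=O(q^{-3})$, although both factors vanish inside the cube.

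## 5. Discussion

For analytic models, the loss from underfitting a spline-based flexible reduction has one of three orders. Each tends to zero, and each is separated by a power of $q$ from the loss at the local dimension.

The results have three limitations. First, Theorem 6 selects $d_*$, which can be smaller than the dimension of a reduction that is smooth on the whole cube. Second, that theorem concerns global optimal values at fixed $q$, and $q_1$ depends on the model. The links used in our upper bounds resolve very fine differences, so a large sample may be needed to reach these values. Third, Proposition 5 refutes an assumption of the consistency theorem in [5], but does not show that the estimator is inconsistent. We also do not know whether the exponent $3$ in Theorem 3(ii) is optimal.

## Appendix A: Proofs of the theorems and propositions

We write $b_i\in\mathbb R^d$ for the $i$-th row of $B$, so that $B^T\phi(x)=\sum_i\phi_i(x_i)b_i$. Lebesgue measure is denoted by $|\cdot|$. Constants $C$ may change between occurrences and never depend on $q$.

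Suppress the coordinate index on the knots. For $1\le k\le q-r-1$, let $U_k$ be the primitive, vanishing at zero, of the B-spline of degree $r-1$ with knots $t_k,\ldots,t_{k+r}$ and integral one. We call $U_k$ a *step*. It belongs to $S_{i,q}$, equals zero up to $t_k$, increases on $[t_k,t_{k+r}]$, and equals one afterwards.

### A.1. Proof of Theorem 1

We use a decoding lemma, proved in Appendix A.1.1. Let $Z_1,\ldots,Z_N$ be bounded real random variables, $R$ a bounded random vector in $\mathbb R^d$, and $v_1,\ldots,v_N\in\mathbb R^d$ fixed vectors. Put

$$W_0=\{0\},\qquad W_n=\operatorname{span}\{v_l:l\le n,\ Z_l\notin\mathbb Z\}.$$

Call $n$ *visible* if $v_n\notin W_{n-1}$. The *record* consists of the visible indices, the pair $(\lfloor Z_n\rfloor,\lceil Z_n\rceil)$ for each visible $n$, and the orthogonal projection of $R$ onto $W_N^\perp$.

**Lemma 1.** *There are Borel functions of $S_\varepsilon=\sum_{n=1}^N\varepsilon^nZ_nv_n+\varepsilon^{N+1}R$ that equal the record with probability tending to one as $\varepsilon\downarrow0$.*

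*Proof of Theorem 1.* Let $J$ be the largest integer with $2^{-J}\ge(r+2)K/q$. Inequality (3) is trivial for $t\ge1$. For $t<2^{1-J}$ it holds by enlarging $C$, since $qt$ is then bounded. We may therefore assume $J\ge1$ and $2^{1-J}\le t<1$.

For $1\le j\le J$, each open dyadic interval of length $2^{-j}$ contains at least $r+1$ knots. Choose one step rising inside each such interval, and let $\psi_{i,j}$ be their sum. Define

$$\phi_i=\sum_{j=1}^J\varepsilon^{(j-1)p+i}\psi_{i,j}.$$

Apply Lemma 1 with $n=(j-1)p+i$, $Z_n=\psi_{i,j}(X_i)$, $v_n=b_i$ and $R=0$. Take $\varepsilon$ small enough that decoding fails with probability at most $q^{-d}$.

A visible index $(i,j)$ confines $X_i$ to a known interval of length at most $2^{1-j}$. If $\psi_{i,j}(X_i)\notin\mathbb Z$, that interval has length at most $rK/q\le2^{-J}$. Let $G_i$ be the midpoint of the intersection of $[0,1]$ with all decoded intervals for coordinate $i$. Set $G_i=0$ if this intersection is empty.

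Let $F_j$ be the event that at least $d$ coordinates $i$ have $\psi_{i,l}(X_i)\notin\mathbb Z$ for some $l\le j$. For one coordinate, the set in question has length at most $2^{j+1}rK/q$. Hence

$$\Pr(F_j)\le C(2^j/q)^d.$$

Suppose $F_j$ does not occur and decoding is correct. Each $W_n$ with $n\le jp$ is spanned by fewer than $d$ rows of $B$, and contains no other row. If coordinate $i$ has a noninteger value at a level $l\le j$, the first such index is therefore visible. Otherwise $(i,j)$ is visible. In both cases $|X_i-G_i|\le2^{1-j}$.

Take the least $j$ with $2^{1-j}\le t$. Then $j\le J$ and $2^j<4/t$. The probability in (3) is at most $C(qt)^{-d}+q^{-d}$, as required. □

#### A.1.1. Proof of Lemma 1

With probability tending to one, each $Z_n$ is either an integer or farther than $2\sqrt\varepsilon$ from every integer. We decode on this event by induction.

Suppose the indices before $n$ have been processed. Then $W_{n-1}$ is known, because it is spanned by the $v_l$ of the earlier visible noninteger indices. So we know whether $n$ is visible. Let $\Pi$ be the projection onto $W_{n-1}^\perp$. It annihilates $v_l$ for every earlier index that is invisible or noninteger. The other earlier terms of $S_\varepsilon$ are known exactly.

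Subtracting their projections from $\Pi S_\varepsilon$ and dividing by $\varepsilon^n$ gives $Z_n\Pi v_n+O(\varepsilon)$. Only finitely many projections can occur. Thus, for visible $n$, we obtain $Z_n$ with a uniform error $O(\varepsilon)$, which determines its floor and ceiling for small $\varepsilon$. After index $N$, the same subtraction gives the projection of $R$ exactly. All these operations are Borel. □

### A.2. Proof of Theorem 2

We need two lemmas, proved in Appendices A.2.1 and A.2.2. Both hold for any map $m$ into a separable Hilbert space that is analytic near the cube.

**Lemma 2.** *The following statements are equivalent.*

*(a) $d\ge d_*$.*

*(b) There are a set $P$ of at most $d$ indices, constants $a_{jk}$, sets $A_i\subset[0,1]$ of positive measure, and measurable real functions $\alpha_k,w_j$ such that, almost everywhere on $\prod_iA_i$,*

$$\partial_jm(x)=w_j(x_j)\sum_{k\in P}a_{jk}\alpha_k(x_k)\partial_km(x)\quad\text{for all }j\notin P.\tag{5}$$

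*(c) There are $B\in\mathbb R^{p\times d}$ and functions $\alpha_i\not\equiv0$, each a ratio of functions analytic near $[0,1]$, such that*

$$\sum_i\lambda_i\alpha_i(x_i)\partial_im(x)=0\quad\text{for all }\lambda\in\Lambda=\ker B^T.\tag{6}$$

*Terms with $\lambda_i=0$ are omitted, and the identity holds wherever the remaining $\alpha_i$ are finite.*

*In (c) we may take $\alpha_i\equiv1$ whenever $\lambda_i=0$ throughout $\Lambda$.*

Write $\operatorname{osc}_I\phi=\sup_I\phi-\inf_I\phi$.

**Lemma 3.** *Let $d<d_*$ and $0<\kappa\le1$. There is $\eta\in(0,1)$ with the following property. Let $0<h\le\eta$ and $L\ge1$. For each $i$, take finitely many nonoverlapping closed intervals in $[0,1]$, with lengths in $[\kappa h,h]$ and total length at least $\kappa$. Suppose the Borel function $\phi_i$ has Lipschitz constant at most $L\operatorname{osc}_I\phi_i/|I|$ on each of these intervals $I$. Then, for all $B\in\mathbb R^{p\times d}$ and Borel $g$,*

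$$\big|\{x\in[0,1]^p:\|m(x)-g(B^T\phi(x))\|>\eta h\}\big|\ge\eta L^{-d}.$$

*Proof of Theorem 2.* Take $\kappa=1/(2K^2)$ and the corresponding $\eta$. Put $\ell=\lceil qt/\eta\rceil$ and $h=K\ell/q$. Then $\eta h\ge t$. Also $h\le\eta$, provided that $t\le\eta^2/(2K)$ and $q\ge2K/\eta$.

In each coordinate, form $\lfloor q/\ell\rfloor$ blocks of $\ell$ consecutive knot intervals. Their lengths lie in $[h/K^2,h]$ and sum to at least $1/(2K)$. By Markov's inequality for polynomials, $|\phi_i'|\le r^2\operatorname{osc}_{I'}\phi_i/|I'|$ on a knot interval $I'$. Since $\phi_i$ is continuous, its Lipschitz constant on a block $I$ is at most $r^2Kq\operatorname{osc}_I\phi_i$. Lemma 3 therefore applies with $L=r^2K^2\ell\le C\max\{1,qt\}$. The lower bound on the density gives (4). □

#### A.2.1. Proof of Lemma 2

Assume (a). Shrink the box so that each $\phi_i$ is constant or has a nonvanishing derivative. Replace a constant $\phi_i$ by the identity, and its row by zero. Then $m\circ\phi^{-1}$ is $C^1$ and constant along $\ker B^T$. Choose a basis $\{b_k:k\in P\}$ among the rows and write $b_j=\sum_ka_{jk}b_k$. Differentiating along $\boldsymbol e_j-\sum_ka_{jk}\boldsymbol e_k$ gives (5), with $w_j=\phi_j'$ and $\alpha_k=1/\phi_k'$.

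Assume (b). Shrink the sets $A_i$ so that each $w_j$ and $\alpha_k$ is identically zero or nowhere zero on its set. Replace an identically zero function by one, and the corresponding constants $a_{jk}$ by zero. Set $\alpha_j=1/w_j$ for $j\notin P$, and let $\Lambda$ be spanned by the vectors $\boldsymbol e_j-\sum_ka_{jk}\boldsymbol e_k$. Its codimension is at most $d$, so $\Lambda=\ker B^T$ for some $B\in\mathbb R^{p\times d}$. Identity (6) holds almost everywhere on $\prod_iA_i$.

If $\partial_im\equiv0$, or if $\lambda_i=0$ throughout $\Lambda$, replace $\alpha_i$ by one. Otherwise choose $\lambda\in\Lambda$ with $\lambda_i\ne0$, and $f$ with $\langle\partial_im,f\rangle\not\equiv0$. A nonzero analytic function on a connected open set has a null zero set. By Fubini's theorem, we can fix the other coordinates so that (6) holds for almost every $x_i\in A_i$ and $\langle\partial_im,f\rangle$ is not identically zero in $x_i$. Solving for $\alpha_i$ shows that it agrees almost everywhere on $A_i$ with a nonzero ratio of analytic functions. Substitute these ratios into (6) and clear denominators. The resulting analytic identity holds on a set of positive measure, and hence everywhere. This proves (c) and the final assertion.

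Assume (c). Choose a box on which no $\alpha_i$ has a zero or a pole, and let $\phi_i'=1/\alpha_i$. The image of this box under $\phi$ is convex, and $m\circ\phi^{-1}$ has zero derivative along $\Lambda$. So $m$ is a function of $B^T\phi$ on the box. □

#### A.2.2. Proof of Lemma 3

Suppose the lemma fails along a sequence $\eta\to0$. We suppress the sequence index. The set

$$\mathcal D=\{x:\|m(x)-g(B^T\phi(x))\|>\eta h\}$$

then satisfies $|\mathcal D|<\eta L^{-d}$. We derive (5), contradicting Lemma 2. Constants below depend only on $m$, $p$ and $\kappa$. Put $\delta=1/\lceil\eta^{-1/3}\rceil$, and assume $\delta\le1/3$.

*Step 1: normalization.* Let $\omega_i$ be a median of the numbers $\operatorname{osc}_I\phi_i$, weighted by $|I|$. Put $v_i=\omega_ib_i$. Among bases of $\operatorname{span}\{v_1,\ldots,v_p\}$ chosen from these vectors, take one of maximal volume, say $\{v_k:k\in P\}$. Then $P$ has at most $d$ elements, and Cramer's rule gives

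$$v_j=\sum_{k\in P}a_{jk}v_k,\qquad |a_{jk}|\le1.$$

For $k\in P$, keep the intervals with oscillation at least $\omega_k$. For $j\notin P$, keep those with oscillation at most $\omega_j$. In each coordinate, the kept intervals have total length at least $\kappa/2$.

Let $u_i=\phi_i/\omega_i$ if $\omega_i>0$. If $\omega_i=0$, then $i\notin P$ and $\phi_i$ is constant on each kept interval, and we set $u_i=0$. On kept intervals, $u_k$ has oscillation at least one for $k\in P$, and $u_j$ has oscillation at most one for $j\notin P$. On each product $Q$ of kept intervals, $B^T\phi(x)$ is determined by

$$\Big(u_k(x_k)+\sum_{j\notin P}a_{jk}u_j(x_j)\Big)_{k\in P}.\tag{7}$$

*Step 2: coordinates in $P$.* Let $I$ be a kept interval for $k\in P$, and write $u_k(I)=[u^0,u^0+\beta_I]$ with $\beta_I\ge1$. For $s\in[0,1]$, let $\pi_I(s)$ be the leftmost point of $I$ where $u_k=u^0+\beta_Is$. This function is lower semicontinuous, and hence Borel. For Borel $A\subset I$, the Lipschitz assumption gives

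$$|\pi_I^{-1}(A)|\le|u_k(A)|/\beta_I\le L|A|/|I|.\tag{8}$$

Fix a smooth probability density $\vartheta$ supported in $[1/3,2/3]$. For $|z|\le1/3$, set

$$\Theta_I(z)=\int_0^1\vartheta(s-z/\beta_I)\,\frac{\pi_I(s)-\min I}{h}\,ds,\qquad \alpha_k(I)=\Theta_I'(0).$$

The fraction lies in $[0,1]$. Differentiating $\vartheta$ under the integral gives

$$|\alpha_k(I)|\le C,\qquad|\Theta_I(z)-\Theta_I(0)-\alpha_k(I)z|\le Cz^2.\tag{9}$$

*Step 3: coordinates outside $P$.* Let $I$ be a kept interval for $j\notin P$. Cover $u_j(I)$ by $1/\delta$ disjoint bins of length $\delta$. By the Cauchy–Schwarz inequality, two independent uniform points of $I$ have $u_j$-values in the same bin with probability at least $\delta$. They are closer than $\delta|I|/4$ with probability at most $\delta/2$. By symmetry, the set

$$\Gamma_I=\{(y,y')\in I^2:|u_j(y)-u_j(y')|\le\delta,\ \ y-y'\ge\delta|I|/4\}$$

has measure at least $\delta|I|^2/4$.

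Let $(y,y')$ be uniform on $\Gamma_I$. Both marginal densities are at most $4/(\delta|I|)$. Define

$$D=u_j(y)-u_j(y'),\qquad\gamma=E(y-y')/h,\qquad w_j(I)=E(D)/\gamma.$$

Then $\gamma\ge\kappa\delta/4$ and $|w_j(I)|\le4/\kappa$.

*Step 4: a coupling within the fibers.* Fix $j\notin P$ and a kept box $Q=\prod_iI_i$. Draw $(y,y')$ for $I_j$ as in Step 3. Independently, draw independent variables $s_k$, $k\in P$, with density $\vartheta$. Define $x,x'\in Q$ by

$$x_j=y,\quad x_j'=y',\qquad x_k=\pi_{I_k}(s_k),\quad x_k'=\pi_{I_k}(s_k+a_{jk}D/\beta_{I_k}).$$

In each remaining coordinate, give $x$ and $x'$ a common independent uniform value. The vector (7) is the same at $x$ and $x'$, so $B^T\phi(x)=B^T\phi(x')$.

Applying (8) conditionally on $(y,y')$ shows that both points have densities at most $C\delta^{-1}L^d/|Q|$. If neither lies in $\mathcal D$, then $\|m(x)-m(x')\|\le2\eta h$. In all cases this norm is at most $Ch$. With $\nu_Q=|\mathcal D\cap Q|/|Q|$, we obtain

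$$\|E[m(x)-m(x')]\|\le2\eta h+Ch\delta^{-1}L^d\nu_Q.\tag{10}$$

On the other hand, $E(x_j-x_j')=h\gamma$, and (9) gives

$$E(x_k'-x_k)=h\gamma\,w_j(I_j)\,a_{jk}\,\alpha_k(I_k)+O(h\delta^2).$$

Expand $m$ to first order at any $z\in Q$. The remainder is $O(h^2)=O(\eta h)$. Dividing (10) by $h\gamma$ yields

$$\Big\|\partial_jm(z)-w_j(I_j)\sum_{k\in P}a_{jk}\alpha_k(I_k)\partial_km(z)\Big\|\le C\Big(\delta+\frac\eta\delta+\frac{L^d\nu_Q}{\delta^2}\Big).\tag{11}$$

Since $\sum_Q|Q|L^d\nu_Q\le\eta$, the integral of the left side over all kept boxes is $O(\delta+\eta/\delta^2)$. This tends to zero.

*Step 5: passage to the limit.* Regard $\alpha_k$ and $w_j$ as piecewise constant functions that vanish off the kept intervals. Let $\chi_i$ be the indicator of the kept intervals in coordinate $i$. All these functions are uniformly bounded. Along a subsequence, $P$ is fixed, $a_{jk}\to\bar a_{jk}$, and the functions have weak-* limits $\bar\alpha_k,\bar w_j,\bar\chi_i$ in $L^\infty[0,1]$. Moreover, $\int\bar\chi_i\ge\kappa/2$.

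Products of these functions in distinct variables also converge weak-*. This holds against product test functions, whose span is dense in $L^1$. Pair the integrated form of (11) with the elements of a countable dense subset of the Hilbert space. In the limit we get, almost everywhere,

$$\Big(\prod_i\bar\chi_i\Big)\partial_jm=\sum_{k\in P}\bar a_{jk}\,\bar w_j\,\bar\alpha_k\Big(\prod_{i\ne j,k}\bar\chi_i\Big)\partial_km.$$

Each set $A_i=\{\bar\chi_i>0\}$ has positive measure. Dividing by $\prod_i\bar\chi_i$ on their product gives (5), with functions $\bar w_j/\bar\chi_j$ and $\bar\alpha_k/\bar\chi_k$. Lemma 2 now gives $d\ge d_*$, a contradiction. □

### A.3. Proof of Theorem 3

*Part (i).* For every fixed $c>0$,

$$\int_0^c t\min\{1,(qt)^{-d}\}\,dt\asymp\rho_d(q).$$

The lower bound follows from (2) and (4). For the upper bound, use $g=m\circ G$, inequality (3), and the Lipschitz continuity of $m$.

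*Part (ii).* Take $B$ and $\alpha_i$ from Lemma 2(c), with $\alpha_i\equiv1$ whenever $\lambda_i=0$ throughout $\Lambda$. Call the finitely many zeros of $\alpha_i$ in $[0,1]$ the *walls* of coordinate $i$. Call the components of their complement in $[0,1]$ its *chambers*. On each chamber, let $f_i$ be a primitive of $1/\alpha_i$. It is analytic and nonconstant there, but need not be monotone or bounded. The next lemma is proved in Appendix A.3.1.

**Lemma 4.** *Choose a set $\mathcal E$ of coordinates and a wall $z_i$ for each $i\in\mathcal E$. Put $W=\operatorname{span}\{b_i:i\in\mathcal E\}$ and $\mathcal T=\{k:b_k\notin W\}$. Choose a chamber $I_k$ for each $k\in\mathcal T$. On the set*

$$\{x\in[0,1]^p:x_i=z_i\ (i\in\mathcal E),\ x_k\in I_k\ (k\in\mathcal T)\},$$

*$m(x)$ is a Borel function of the projection of $\sum_{k\in\mathcal T}f_k(x_k)b_k$ onto $W^\perp$.*

We use Schoenberg's variation diminishing approximation, made constant near the endpoints. Fix a coordinate and let $q$ be large. Put $U_0=1$ and $U_{q-r}=0$, and define

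$$N_k=U_k-U_{k+1},\qquad y_k=(t_{k+1}+\cdots+t_{k+r})/r,\qquad 0\le k\le q-r-1.$$

Apart from the first and last, the $N_k$ are the usual B-splines of degree $r$. The $N_k$ are nonnegative and sum to one, and $N_k(x)>0$ implies $|y_k-x|\le C/q$. Also $\sum_ky_kN_k(x)=x$ on $[t_{r+1},t_{q-r-1}]$; see [3, Chapters IX–XI]. If a node $y_k$ is a wall, move it off the wall by at most $q^{-2}$. Let $n_i(y)$ be the number of walls to the left of $y$, and set

$$\psi_i=\sum_kn_i(y_k)N_k,\qquad s_i=\sum_kf_i(y_k)N_k.$$

For large $q$, the nodes with $N_k(x)>0$ lie in one chamber or in two adjacent chambers. If $\psi_i(x)\notin\mathbb Z$, they lie in two chambers. In this case $\lfloor\psi_i(x)\rfloor$ identifies the wall between them, and we let $\xi_i(x)$ be that wall. If $\psi_i(x)\in\mathbb Z$, they lie in one chamber, identified by $\psi_i(x)$. The intermediate value theorem then gives a point $\xi_i(x)$ in their convex hull with $f_i(\xi_i(x))=s_i(x)$. In both cases $|\xi_i(x)-x|\le C/q$.

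Let $D_i(x)$ be the distance from $x$ to the set consisting of $0$, $1$, and the zeros and poles of $\alpha_i$ in $[0,1]$. A logarithmic derivative has only simple poles, so

$$|f_i''/f_i'|=|\alpha_i'/\alpha_i|\le C/D_i.$$

Suppose $D_i(x)\ge C_1/q$, with $C_1$ large. On the convex hull of $x$ and the nodes with $N_k(x)>0$, the derivative $f_i'$ then has constant sign and varies by at most a factor of two. Taylor's formula and the reproduction of linear functions give

$$|s_i(x)-f_i(x)|\le C|f_i'(x)|/(q^2D_i(x)).$$

Consequently, for all $x$,

$$|\xi_i(x)-x|\le C\min\{q^{-1},\,q^{-2}/D_i(x)\}.\tag{12}$$

The square of the right side has integral $O(q^{-3})$.

Now set $\phi_i=\varepsilon^i\psi_i+\varepsilon^{p+1}s_i\in S_{i,q}$. Apply Lemma 1 with $Z_i=\psi_i(X_i)$, $v_i=b_i$ and $R=\sum_is_i(X_i)b_i$. Choose $\varepsilon$ so that decoding fails with probability at most $q^{-3}$.

Let $\mathcal E$ be the set of visible noninteger indices. Then the space $W$ of Lemma 4 equals $W_p$, and every $k\in\mathcal T$ is visible and has $Z_k\in\mathbb Z$. Define $\widetilde X_i=\xi_i(X_i)$ for $i\in\mathcal E\cup\mathcal T$, and $\widetilde X_i=X_i$ otherwise. The record determines $\mathcal E$, the walls $\widetilde X_i$ for $i\in\mathcal E$, and the chambers of $\widetilde X_k$ for $k\in\mathcal T$. It also gives the projection of $R$ onto $W^\perp$, which equals that of $\sum_{k\in\mathcal T}f_k(\widetilde X_k)b_k$.

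By Lemma 4, $m(\widetilde X)$ is a bounded Borel function of the record. Using this function as the link, (12) and the Lipschitz continuity of $m$ give $\Delta(B,\phi)\le Cq^{-3}$. □

#### A.3.1. Proof of Lemma 4

We first show that, within a chamber, $m$ depends on $x_k$ only through $f_k(x_k)$. This is clear if $\alpha_k\equiv1$. Otherwise choose $\lambda\in\Lambda$ with $\lambda_k=1$. Fix the vector $y$ of the other coordinates. By continuity, we may assume that they avoid the poles of their functions $\alpha_i$. Let $\Psi_t$ be the local analytic flow of the vector field $V(y)=(\lambda_i\alpha_i(y_i))_{i\ne k}$.

By (6) and continuity, $\partial_km+f_k'\,V\cdot\nabla_ym=0$ throughout the chamber. Thus $s\mapsto m(s,\Psi_{f_k(s)-c}(y))$ has derivative zero while $|f_k(s)-c|$ is small. For $s$ near any given $s_0$ in the chamber, it follows that

$$m(s,y)=m\big(s_0,\Psi_{f_k(s_0)-f_k(s)}(y)\big).$$

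So $m(s,y)$ is locally an analytic function of $f_k(s)$.

Cover a compact subinterval of the chamber by a finite chain of closed intervals on which such representations hold, with consecutive intervals overlapping in a nondegenerate interval. The image of each overlap under $f_k$ is also nondegenerate. At each stage, the new analytic function therefore agrees with the one already constructed on a nondegenerate interval. They then agree on the whole intersection of their domains, which is an interval. The representations glue to one function, proving the claim.

Now fix $x_i=z_i$ for $i\in\mathcal E$, so that the terms of (6) indexed by $\mathcal E$ vanish. If $k\notin\mathcal E\cup\mathcal T$, then $b_k\in W$, so some $\lambda\in\Lambda$ has $\lambda_k=1$ and support in $\mathcal E\cup\{k\}$. Hence $\partial_km=0$ on this face. By the claim, on the set in the lemma we can write

$$m(x)=F\big((f_k(x_k))_{k\in\mathcal T}\big),$$

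where $F$ is defined on the convex set $\prod_{k\in\mathcal T}f_k(I_k)$. A continuous surjection between compact metric spaces is a quotient map. Therefore $F$ is continuous on each compact box in its domain.

Suppose two points of this domain differ by a vector $(\lambda_k)_{k\in\mathcal T}$ with $\sum_{k\in\mathcal T}\lambda_kb_k\in W$. Extend that vector to an element of $\Lambda$ supported in $\mathcal E\cup\mathcal T$. Each $f_k$ has finitely many critical values. So, at all but finitely many points of the joining segment, every moving coordinate has a differentiable local inverse under $f_k$. At those points the derivative of $F$ along the segment is $\sum_{k\in\mathcal T}\lambda_k\alpha_k\partial_km=0$. By continuity, $F$ is constant on the segment.

Thus $m$ factors through the stated projection. The set in the lemma is a countable union of compact sets, and the induced function is continuous on the image of each. It is therefore Borel. □

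### A.4. Proof of Proposition 4

For the lower bound, divide each axis into intervals of length $h=1/(4q)$. At least half of these closed intervals contain no interior breakpoint. By Markov's inequality, Lemma 3 applies to them with $\kappa=1/2$ and $L=r^2$. The error exceeds $\eta/(4q)$ with probability bounded away from zero, so the excess is at least $cq^{-2}$.

For the upper bound it suffices to take $d=1$. Divide each axis into $N=\lfloor(q-1)/(r+1)\rfloor$ equal intervals. Place one step inside each, using $r+1$ knots, so that the rising parts have total length at most $q^{-2}$. Let $\psi_i$ be their sum, and take $\phi_i=\varepsilon^i\psi_i$ and $b_i=1$. With probability $1-O(q^{-2})$, all the values $\psi_i(X_i)$ are integers, and then all indices are visible. For small $\varepsilon$, Lemma 1 locates every coordinate within $2/N$ with probability $1-O(q^{-2})$. The excess is therefore $O(q^{-2})$. □

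### A.5. Proof of Proposition 5

Relabel the coordinates so that $P=\{1,\ldots,d\}$. Use the construction of Theorem 1 with a fixed admissible $B$. The decoded points $G_q$ converge to $X$ in probability. For any continuous $\widetilde m:[0,1]^p\to\mathcal H$,

$$\Delta(B,\phi)^{1/2}\le\|m(X)-\widetilde m(X)\|_{L^2}+\|\widetilde m(X)-\widetilde m(G_q)\|_{L^2}.$$

The second term tends to zero, and the first can be made arbitrarily small. Hence the excess tends to zero.

Normalization replaces $\operatorname{span}(B)$ by $\operatorname{diag}(\sigma_1,\ldots,\sigma_p)\operatorname{span}(B)$, where $\sigma_i$ is the standard deviation of $\phi_i(X_i)$. For fixed large $q$, the ratio $\sigma_i/\varepsilon^i$ has a positive finite limit as $\varepsilon\downarrow0$. Since the first $d$ rows of $B$ are independent, $\operatorname{span}(B)$ is the graph of a linear map over the first $d$ coordinates. Normalization multiplies its coefficients by $\sigma_j/\sigma_k=O(\varepsilon)$, where $k\le d<j$. Taking $\varepsilon$ sufficiently small for each $q$ gives the stated limit. □

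### A.6. Proof of Theorem 6

We first show that, for fixed $d$ and fixed large $q$,

$$\widehat T_{n,d}\to T_*+\Delta_{d,q}\quad\text{in probability}.\tag{13}$$

The uniform estimate used below is of the type established in [4]. We include a direct proof.

Let $\theta$ collect the entries of $B$ and the spline coefficients, and write $S_\theta=B^T\phi(X)$. The empirical $L^2$ form on each finite-dimensional space $S_{i,q}$ converges to a positive definite form. So, with probability tending to one, all feasible $\theta$ lie in a fixed ball.

Let $\Phi$ be the Gaussian feature map. The regularized population trace is

$$T_\zeta(\theta)=\min_{f,A}\Big\{E\|k_{\mathcal Y}(\cdot,Y)-f-A\Phi(S_\theta)\|^2+\zeta\|A\|_{HS}^2\Big\},$$

where $f\in\mathcal H$ and $A$ is a Hilbert–Schmidt operator. This follows by centering and completing the square. The empirical trace $\widehat T_\zeta(\theta)$ has the same form, with a sample average. Both minimizers satisfy $\zeta\|A\|_{HS}^2\le C$. Expanding the centered squares gives

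$$|\widehat T_\zeta-T_\zeta|\le|\operatorname{Tr}\widehat\Sigma_{YY}-\operatorname{Tr}\Sigma_{YY}|+C\zeta^{-1/2}\|\widehat\Sigma_{YS}-\Sigma_{YS}\|_{HS}+C\zeta^{-1}\|\widehat\Sigma_{SS}-\Sigma_{SS}\|_{HS}.$$

On the ball, each derivative of $\theta\mapsto\Phi(S_\theta)$ is bounded uniformly in the data. The features and their tensor products are thus bounded random elements of Hilbert-valued $L^2$ Sobolev spaces in $\theta$, of any fixed order. Their sample means converge at rate $n^{-1/2}$ in those Hilbert spaces. Sobolev embedding makes this convergence uniform in $\theta$. Hence

$$\sup_\theta|\widehat T_{\zeta_n}(\theta)-T_{\zeta_n}(\theta)|=O_p(\zeta_n^{-1}n^{-1/2})=o_p(1).$$

Since $T_\zeta(\theta)\ge T_*+\Delta(B,\phi)$, this proves the lower half of (13).

For the upper half, fix a normalized $\theta_0$ and $\zeta>0$. Its sample-normalized version $\theta_n$ converges to $\theta_0$ in probability. Eventually $T_{\zeta_n}(\theta_n)\le T_\zeta(\theta_n)$, and $T_\zeta$ is continuous. Thus $\widehat T_{n,d}\le T_\zeta(\theta_0)+o_p(1)$. By the density of the Gaussian RKHS, $T_\zeta(\theta_0)$ decreases to $T_*$ plus the excess of $\theta_0$ as $\zeta\downarrow0$. Taking the infimum over $\theta_0$ proves (13).

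*Part (i).* By (13), $\widehat T_{n,d}-\widehat T_{n,p}$ converges in probability to $\Delta_{d,q}-\Delta_{p,q}$. By Theorem 3, this limit is at least $cq^{-2}-Cq^{-3}$ for $d<d_*$, and at most $Cq^{-3}$ for $d\ge d_*$. For large $q$, the threshold $\tau_q$ lies strictly between these two bounds.

*Part (ii).* Let $Y\in\{0,\ldots,p\}$, with $\Pr(Y=i\mid X)=aX_i$ for $i\ge1$, where $0<a\le1/p$. Then

$$m(x)=k_{\mathcal Y}(\cdot,0)+a\sum_{i=1}^px_i\{k_{\mathcal Y}(\cdot,i)-k_{\mathcal Y}(\cdot,0)\}.$$

Its partial derivatives are linearly independent, so Lemma 2 gives $d_*=p\ge4$. The excess is proportional to $a^2$. Hence $\Delta_{3,q}\le Ca^2q^{-2}$ for large $q$, with $C$ independent of $a$. For small $a$, this is less than $\tau_q$ for infinitely many $q$. For each such $q$, (13) gives $\Pr(\widehat d\le3)\to1$. □

## References

[1] Alberti, G., Bölcskei, H., De Lellis, C., Koliander, G. and Riegler, E. (2019). Lossless analog compression. *IEEE Transactions on Information Theory* **65** 7480–7513.

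[2] Buck, R. C. (1982). Nomographic functions are nowhere dense. *Proceedings of the American Mathematical Society* **85** 195–199.

[3] de Boor, C. (2001). *A Practical Guide to Splines*, revised ed. Springer, New York.

[4] Fukumizu, K., Bach, F. R. and Jordan, M. I. (2009). Kernel dimension reduction in regression. *The Annals of Statistics* **37** 1871–1905.

[5] Guo, H., Hou, L. and Zhu, Y. (2022). Minimal σ-field for flexible sufficient dimension reduction. *Electronic Journal of Statistics* **16** 1997–2032.

[6] Igelnik, B. and Parikh, N. (2003). Kolmogorov's spline network. *IEEE Transactions on Neural Networks* **14** 725–733.

[7] Kolmogorov, A. N. (1957). On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR* **114** 953–956.

[8] Landweber, P. S., Lazar, E. A. and Patel, N. (2015). On fiber diameters of continuous maps. arXiv:1503.07597.

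[9] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86** 316–327.

[10] Limmer, S., Mohammadi, J. and Stańczak, S. (2015). A simple algorithm for approximation by nomographic functions. arXiv:1504.05474. (A related numerical method for one sum with a monotone link.)

[11] Schmidt-Hieber, J. (2021). The Kolmogorov–Arnold representation theorem revisited. *Neural Networks* **137** 119–126.

[12] Song, L., Cheng, Z., Toscano, J. D. and Wang, L.-L. (2025). Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness. arXiv:2508.04392.

[13] Sprecher, D. A. (1965). A representation theorem for continuous functions of several variables. *Proceedings of the American Mathematical Society* **16** 200–203.

[14] Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer, New York.

[15] Wang, T., Guo, X., Zhu, L. and Xu, P. (2014). Transformed sufficient dimension reduction. *Biometrika* **101** 815–829.

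[16] Wang, T. and Zhu, L. (2018). Flexible dimension reduction in regression. *Statistica Sinica* **28** 1009–1029.

[17] Wu, Y. and Verdú, S. (2010). Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Transactions on Information Theory* **56** 3721–3748.
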